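# Near-Optimal Dynamic Nash Equilibrium Regret in Time-Varying Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players repeatedly play a zero-sum game whose matrix may change adversarially, and each observes only her own loss vector. Zhang, Zhao, Luo and Zhou (2022) bounded the dynamic Nash equilibrium regret by $\tilde O(\min\{\sqrt{(1+V_T)(1+P_T)}+P_T,\,1+W_T\})$ and left its tightness open. Here $P_T$ is the path-length of the equilibria, and $V_T$ and $W_T$ measure changes of the matrices. We show that the linear term in $P_T$ is unnecessary. Up to polynomial factors in the numbers of actions and a factor $T^{o(1)}$, the minimax rate of deterministic dynamics is $1+\min\{\sqrt{V_T(1+P_T)},W_T\}$. Our algorithm needs an upper bound on $V_T$ and adapts to $P_T$ and $W_T$. A variant that knows none of the three also has sublinear dependence on $P_T$. The main ingredient is a protocol that lets the players take proximal steps of very large step size using only their own feedback.

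## 1 Introduction

When a fixed zero-sum game is played repeatedly, no-regret learners earn the value of the game on average (Freund and Schapire, 1999), and optimistic learners do so at a fast rate (Rakhlin and Sridharan, 2013). For games that change over time, Zhang et al. (2022) introduced the *dynamic NE-regret*, the distance between the cumulative payoff and the sum of the game values. To our knowledge, their Theorem 6, shown in Table 1, remains the best bound in terms of $(P_T,V_T,W_T)$ for this feedback model.

That bound charges a constant for each unit of equilibrium movement, however little the matrices change. Consider the $2\times2$ games with payoff $(x_1-c_t)(y_1-\frac12)$, where $c_t$ sweeps back and forth across $[\frac14,\frac34]$ in steps of $T^{-1/2}$. Here $V_T=\Theta(1)$, $P_T=\Theta(\sqrt T)$ and $W_T=\Theta(T)$, so the bound is $\tilde O(\sqrt T)$. We obtain $T^{1/4+o(1)}$. When $V_T=1$ and $P_T,W_T=\Theta(T)$, the earlier bound is linear and ours is $T^{1/2+o(1)}$. We also prove matching lower bounds.

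**Table 1.** Summary of results. $\hat O$ hides a factor $\mathrm{poly}(m,n)\,T^{o(1)}$, and $Q_T=V_T+\min\{P_T,W_T\}$. Our algorithm is given $V_T$ except in the second row, where $\lambda\in(0,1]$ is arbitrary.

| Measure | Zhang et al. (2022), $\tilde O(\cdot)$ | This paper, $\hat O(\cdot)$ |
|---|---|---|
| Dynamic NE-regret | $\min\{\sqrt{(1+V_T)(1+P_T)}+P_T,\ 1+W_T\}$ | $1+\min\{\sqrt{V_T(1+P_T)},W_T\}$, tight (Theorems 1 and 4) |
| Same, no prior knowledge | as above | $1+V_T^{1/\lambda}+\min\{P_T^{1/(2-\lambda)},W_T\}$ (Theorem 2) |
| Duality gap | $\min\{T^{3/4}(1+Q_T)^{1/4},\ \sqrt{T(1+Q_T^{3/2}+P_TQ_T)}\}$ | $1+\sqrt{TV_T}$ (Theorem 3) |
| Individual regret | $\sqrt{1+Q_T}$ | $1+\min\{\sqrt{V_T(1+P_T)},W_T\}$ (Theorem 3) |

These results do not dominate the earlier ones in every respect. Our overhead is subpolynomial in $T$, while theirs is polylogarithmic. Our optimal rate uses a bound on $V_T$, and our individual regret bound can be the larger of the two.

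**Techniques.** The term $P_T$ arises because optimistic methods are stable only for step sizes $\eta=O(1)$, whereas the natural tuning is $\eta\approx\sqrt{(1+P_T)/V_T}$. The proximal point method (Rockafellar, 1976) allows any step size, but each step requires solving a game that neither player knows. We let one player search for her solution while the other signals, through her play, when a trial point is too exploitable. Changes of the matrix can forge or erase these signals. A hierarchy of signals keeps every played strategy accurate at the scale of the unknown drift.

Several ingredients come from earlier work.

- The reduction to dynamic regret, and the nonnegativity of the two regrets' sum against equilibria, are from Zhang et al. (2022). Approximate equilibria as comparators are from Anagnostides et al. (2023).
- Absorbing errors into the length of the proximal step follows Solodov and Svaiter (1999). Our tuning rule is in the spirit of Lepski (1990).
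- The search combines the radial transformation (Renegar, 2016; Grimmer, 2018) with pyramid cuts (Nemirovski and Yudin, 1983; Protasov, 1996).
- Coordination through play appears in Daskalakis et al. (2011) and Boursier and Perchet (2019).

**Related Work.** Cardoso et al. (2019) compare the payoff with the value of the summed game. Anagnostides et al. (2023) bound the squared equilibrium gaps of optimistic gradient descent, with linear dependence on a path-length. Meng and Liu (2024) use proximal steps when the players choose jointly and see the whole payoff function. Their bound is the minimum of $\sum_t\|A_t-A_{t-1}\|_\infty$ and a term of order at least $\sqrt T$, so it is of order $\sqrt T$ in the example above. Piliouras et al. (2022) implement implicit updates without coupling, for bounded step sizes. Vyas and Bullins (2026) study other measures and games with curvature.

**Organization.** Sections 2 and 3 give the model and the measures. Section 4 describes the algorithm, Section 5 states its guarantees, and Section 6 concludes. The proofs are in the appendices.

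## 2 Problem Setup and Notations

There are $T\ge2$ rounds. In round $t$, the environment picks $A_t\in[-1,1]^{m\times n}$, possibly depending on the past. The players pick mixed strategies $x_t\in\Delta_m$ and $y_t\in\Delta_n$. The $x$-player observes the loss vector $A_ty_t$, and the $y$-player observes $-A_t^\top x_t$. Both know $m$, $n$ and $T$, and they receive no other feedback.

**Notations.** For the player under discussion, $g_t$ is her loss vector and $\ell_t$ is her loss. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|A\|_\infty=\max_{ij}|A_{ij}|$, and $\mathrm{val}(A)=\min_x\max_yx^\top Ay$. The notation $O(\cdot)$ hides absolute constants. The notation $\hat O(\cdot)$ hides a factor $\mathrm{poly}(m,n)\exp(O(\sqrt{\log T\log\log T}))$.

## 3 What Is Being Measured?

### 3.1 Performance Measures

Let $\mathrm{gap}_t(x,y)=\max_{y'}x^\top A_ty'-\min_{x'}x'^\top A_ty$. Define
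$$\mathrm{DynNE}_T=\Big|\sum_t\big(x_t^\top A_ty_t-\mathrm{val}(A_t)\big)\Big|,\qquad \mathrm{Gap}_T=\sum_t\mathrm{gap}_t(x_t,y_t).$$
The dynamic regrets against sequences $u$ in $\Delta_m$ and $v$ in $\Delta_n$ are
$$R^x(u)=\sum_t(x_t-u_t)^\top A_ty_t,\qquad R^y(v)=\sum_tx_t^\top A_t(v_t-y_t).$$
The individual regrets are their maxima over constant sequences.

### 3.2 Non-stationarity Measures

Let $P^u=\sum_{t\ge2}\|u_t-u_{t-1}\|_1$. The quantity $P_T$ is the least value of $P^u+P^v$ when each $(u_t,v_t)$ is an equilibrium of $A_t$. With $\bar A$ the average matrix,
$$V_T=\sum_{t\ge2}\|A_t-A_{t-1}\|_\infty^2,\qquad W_T=\sum_t\|A_t-\bar A\|_\infty .$$
Note that $V_T\le4W_T$. We treat $P_T$ and $W_T$ together through
$$\Psi(V)=\min_{u,v}\Big\{1+\sqrt{V(1+P^u+P^v)}+\sum_t\mathrm{gap}_t(u_t,v_t)\Big\}.$$
Taking equilibria of the $A_t$, or one equilibrium of $\bar A$, gives
$$\Psi(V)\le1+\min\{\sqrt{V(1+P_T)},\ \sqrt V+2W_T\}.\tag{1}$$

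## 4 Proposed Algorithm

We describe the $x$-player; the $y$-player is symmetric. Time is divided into blocks of $L$ rounds. The length $L$ and a threshold $C\ge2L$ are fixed in Lemmas 8 and 9. Both are $\hat O(1)$ and depend only on $m,n,T$.

### 4.1 Base-learners

Let $J=1+\lceil\log_2T\rceil$. Set $q_k=2^{-k}$ for $1\le k<J$ and $q_J=2^{1-J}$, so that $\sum_kq_k=1$. Base-learner $k$ has a center $\hat x_k\in\Delta_m$ and a decision $x_{t,k}\in\Delta_m$. The player plays $x_t=\sum_kq_kx_{t,k}$. With $\eta$ her current step size, she computes
$$\tilde\ell_{t,k}=\min_{x\in\Delta_m}\Big\{\langle g_t,x\rangle+\frac{q_k}{2\eta}\|x-\hat x_k\|^2\Big\}$$
and the minimizer $p_{t,k}$.

### 4.2 Meta-algorithm

The weights $q_k$ never change, and the meta-algorithm only selects $\eta$. Its input, common to both players, is a sequence of guesses with $\bar V_0\in[1/T,4T]$ and $\bar V_h\le\bar V_{h+1}\le2\bar V_h$. Put
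$$b_h=2^h\max\{1,\sqrt{\bar V_0}\},\qquad \eta_h=b_h/\bar V_h .$$
Then $\eta_h$ is nondecreasing, $b_h\ge\sqrt{\bar V_h}$, and $1/\eta_0\le b_0$.

**Algorithm 1.** Start in epoch $h=0$ with uniform centers and decisions. In each block, use $\eta=\eta_h$ and do the following.

1. Run Solve (Procedure 3) from the current decisions, and play its output for the rest of the block.
2. Replace each $\hat x_k$ by the average of $p_{t,k}$ over the block.
3. Move to epoch $h+1$ if, for some $k$,
$$q_k\Big|\sum_{t\text{ in the current epoch}}(\ell_t-\tilde\ell_{t,k})\Big|>Cb_h.\tag{2}$$

The two players may be in different epochs. Since $|\tilde\ell_{t,k}|\le1$, the left side of (2) is at most $T$. Hence each player has at most $J$ epochs, in which $b_h\le2T$ and $\eta_h\le2T^2$.

### 4.3 Solving the Game of One Block

**Rescaling.** Represent the decisions by $\xi=(q_kx_k/\sqrt{\eta^x})_{k\le J}$ and $\zeta=(q_ky_k/\sqrt{\eta^y})_{k\le J}$, and the centers likewise by $\hat\xi,\hat\zeta$. The payoff is $\xi^\top B_t\zeta$, where $B_t$ consists of $J\times J$ copies of $\sqrt{\eta^x\eta^y}A_t$. A player's loss vector in these coordinates is $\sqrt\eta\,(g_t,\dots,g_t)$, which she can compute. Put $d=J(m+n)$ and $N=2dT^2$. The matrices $B_t$ and all feasible points have norm at most $N$.

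For a player with center $\hat z$, let $\varphi_g(z)=\langle g,z\rangle+\frac12\|z-\hat z\|^2$, with feasible minimizer $p(g)$. Her *residual* is
$$\alpha(z;g)=\sqrt{2\big(\varphi_g(z)-\varphi_g(p(g))\big)}.$$
If $z_t$ is her play and $\alpha_t$ her residual in round $t$, the definitions give
$$\ell_t-\sum_kq_k\tilde\ell_{t,k}=\tfrac12\alpha_t^2-\tfrac12\|z_t-\hat z\|^2.\tag{3}$$
Solve aims to make both residuals small.

**Parameters.** Let $M=\lceil e^{\sqrt{\ln N\ln\ln N}}\rceil\ge4$, $K=1+\lceil\log_M(32N^3)\rceil$ and $\epsilon=10^{-6}d^{-6}$. Solve works in stages, each with a scale $r$. A stage uses sizes and thresholds
$$\gamma_0=4r,\quad\gamma_1=\epsilon r/5,\quad\gamma_j=rM^j\ (j\ge2);\qquad\theta_0=\epsilon^2r/800,\quad\theta_j=\gamma_j/4\ (j\ge1).$$

**Moves.** In a stage, each player has a *base* $z_0$ and a loss vector $g_0$ recorded while both played their bases. Write $a(g)=\alpha(z_0;g)$. A *move of size $\gamma$* is a vector $w$ such that $z_0+w$ is feasible,
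$$\|w\|\le\gamma,\qquad\text{and}\qquad\alpha(z_0+w;g_0)\le a(g_0)+\gamma .$$
A player *shows* $w$ by playing $z_0+w$ for one round while the opponent plays her base. The opponent's *pulse* is her observed loss vector minus her recorded one.

**Ramps.** A ramp has an owner, a level $i\in\{0,\dots,K\}$, and a private status, live or dead. A ramp born live has a move $w$ of size $\gamma_i$, and its steps are $w_l=M^{l-K}w$. A dead ramp stays dead and shows $0$ in place of each step. Ramps of level $0$ are *roots*. Every other ramp has a parent, owned by the opponent, and its purpose is to stop that parent.

**Procedure 2 (ramp of level $i$).** For $l=0,\dots,K$:

1. If $i\ge1$, the opponent shows the parent's current step again. This ramp dies if the owner's pulse has norm below $\gamma_i/(2M)$.
2. The owner shows step $l$, and the opponent receives a pulse $\pi$. If there is a parent, of level $i'$, it dies if $\|\pi\|>\theta_{i'}$.
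3. If $l<K$, the opponent forms the *forecast* $\tilde g=g_0+M\pi$ and the *threat* $G=|a(\tilde g)-a(g_0)|$. For $j=i+1,\dots,K$ in order, she runs a child ramp of level $j$. The child is born live exactly when $G\ge\gamma_j$, subject to the extra rule below for $j=1$. Its move is given by Lemma 14 with $\gamma=\gamma_j$.

A root is either *plain* or carries a public *test* $\tau\ne0$. Its level-$1$ child can be born live only if there is a test, $l=K-1$, and $(a(\tilde g)^2-a(g_0)^2)/\tau\ge1$.

Dead ramps also use their rounds, so the timetable is fixed in advance. A root is born dead whenever its intended move fails to have size $\gamma_0$.

**Procedure 3 (Solve).** The bases start at the current decisions. For $r=4N^2,2N^2,N^2,\dots$, as long as $r\ge1/N$, run the following stage.

1. Both players play their bases and record $g_0$.
2. Each player in turn is the *leader* in steps (a)–(c).
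   - **(a) Alert.** The opponent runs a plain root from her base to her own $p(g_0)$, born live if her $a(g_0)\ge r/8$. The leader is *alert* if her own $a(g_0)\ge r/8$, or if one of her forecasts for this root has $a(\tilde g)\ge r/8$. If she is not alert, her roots in (b) and (c) are born dead.
   - **(b) Search.** The leader runs the routine of Lemma 15, with her base as the origin. For a query $z$, she runs one root towards $z$ for each test $\tau\in\{\pm\epsilon r^2,\pm2\epsilon r^2,\dots,\pm4r^2\}$. Let $n_+$ and $n_-$ count the positive and negative tests whose roots end dead. She answers $2$ if $\alpha(z;g_0)>2r$ or the root with $\tau=4r^2$ ends dead. Otherwise she answers
   $$\min\big\{2,\ (\alpha(z;g_0)^2-a(g_0)^2)/r^2+\epsilon(n_+-n_-)\big\}.$$
   The timetable reserves the number of queries in Lemma 15. A search that exceeds this number returns the base.
   - **(c) Confirm.** She runs a plain root towards the returned point. Her *candidate* is that point if the root ends live, and her base otherwise.
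3. Both players replace their bases by their candidates.

The output is the final pair of bases.

## 5 Theoretical Guarantees and Analysis

### 5.1 Performance Guarantees

In Theorems 1–3 both players run Algorithm 1. The bounds hold for every realized sequence of matrices, so they cover adaptive environments.

**Theorem 1 (Dynamic NE-Regret).** *Let all guesses equal some $\bar V\in[1/T,4T]$. If $V_T\le\bar V$, then*
$$\mathrm{DynNE}_T=\hat O\Big(1+\min\big\{\sqrt{\bar V(1+P_T)},\ \sqrt{\bar V}+W_T\big\}\Big).$$

Increasing guesses remove the need for a bound on $V_T$.

**Theorem 2 (No Prior Knowledge).** *Fix $\lambda\in(0,1]$ and let $\bar V_h=2^{\lambda h}$. For every sequence of matrices,*
$$\mathrm{DynNE}_T=\hat O\Big(1+V_T^{1/\lambda}+\min\big\{P_T^{1/(2-\lambda)},W_T\big\}\Big).$$

The dynamics of Theorem 1 also control the other two measures.

**Theorem 3 (Individual Regret and Duality Gap).** *In the setting of Theorem 1, both individual regrets satisfy the bound of that theorem, and $\mathrm{Gap}_T=\hat O(1+\sqrt{T\bar V})$. A safeguard that is never activated in this setting ensures individual regret $\hat O(\sqrt{T(1+\bar V)})$ against any opponent and any matrices.*

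The next theorem shows that the rate of Theorem 1 cannot be improved.

**Theorem 4 (Lower Bounds).** *Let $0\le P\le T$ and $0<V\le\min\{T,4W\}$. Consider sequences with $P_T\le P$, $V_T\le V$ and $W_T\le W$. The following hold even if one controller sees both loss vectors.*

*(a) If $V\le16(1+P)$, every randomized algorithm has expected dynamic NE-regret $\Omega(1+\min\{\sqrt{V(1+P)},W\})$ on some such sequence, for any $m\ge2$.*

*(b) If $V>16(1+P)$, every deterministic algorithm has dynamic NE-regret $\Omega(\sqrt{V(1+P)}/\log^{5/2}T)$ on some such sequence, for $m=n=2\lceil\log_2T\rceil+6$.*

Applying Theorem 1 with $\bar V=\max\{V,1/T\}$, and using $\sqrt{\bar V}\le2+W$, gives the following.

**Corollary 5.** *For budgets as in Theorem 4 and $m=n=2\lceil\log_2T\rceil+6$, the minimax dynamic NE-regret of deterministic dynamics is $1+\min\{\sqrt{V(1+P)},W\}$ up to a factor $T^{o(1)}$.*

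### 5.2 Key Ideas for Analysis

Fix a block and let $B$ be its first matrix $B_t$. Let $\delta$ satisfy
$$\|(B_t-B)\zeta\|\le\delta,\qquad\|(B_t-B)^\top\xi\|\le\delta\tag{4}$$
for all rounds of the block and all feasible points. The players do not know $\delta$. Define $\Gamma\ge0$ by
$$\Gamma(\xi,\zeta)^2=\alpha(\xi;B\zeta)^2+\alpha(\zeta;-B^\top\xi)^2 .$$

**Lemma 6 (Solver).** *Solve lasts $L_0=\hat O(1)$ rounds. There is $1\le\kappa_0=\hat O(1)$ such that, if the initial pair has $\Gamma=\Gamma_{\rm in}$, then every pair played has $\Gamma\le\kappa_0(\Gamma_{\rm in}+\delta)$, and the output has $\Gamma\le\kappa_0(\delta+1/N)$.*

The proof in Appendix C has two parts. When $r$ is well above $\delta$, the tests tell the leader the opponent's change in residual, and the stage reduces $\Gamma$ from at most $r$ to at most $r/2$. At smaller scales the answers may be wrong. However, the first level whose signals are well above $\delta$ still works correctly, and it stops every ramp that would go too far.

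Lemma 6 lets the negative term in (3) pay for the residuals, up to $\hat O(b_0+\eta V_T)$. This holds without the restriction $\eta=O(1)$, which is what removes the linear term in $P_T$.

## 6 Discussions and Future Directions

Our results determine the deterministic minimax rate of dynamic NE-regret up to the stated overhead. The algorithm is not practical: its polynomial factors are large, and it relies on a common timetable.

We have not attained the optimal rate without a bound on $V_T$, with polylogarithmic overhead, or together with the individual regret bound of Zhang et al. (2022). It is also open whether randomization helps when $V_T$ is much larger than $1+P_T$.

## A Proofs for Section 5

### A.1 Proofs of Theorems 1–3

Call $h$ *sufficient* if $\bar V_h\ge V_T$ and $b_h\ge cJ^2\Psi(\bar V_h)$, with $c$ from Lemma 9. By that lemma, neither player passes a sufficient epoch $h$. Sum Lemma 7(c) over at most $J$ epochs, and add $2L$ for an unfinished block. This gives, for every $u$,
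$$R^x(u)\le\hat O\Big(b_h+\sqrt{\bar V_h(1+P^u)}\Big),\tag{5}$$
and likewise for $R^y$.

Let $(u,v)$ attain $\Psi(\bar V_h)$. We have $u_t^\top A_ty_t\le\mathrm{val}(A_t)+\mathrm{gap}_t(u_t,v_t)$ and $x_t^\top A_tv_t\ge\mathrm{val}(A_t)-\mathrm{gap}_t(u_t,v_t)$. Therefore
$$\mathrm{DynNE}_T\le\max\{R^x(u),R^y(v)\}+\Psi(\bar V_h)=\hat O(b_h).\tag{6}$$

*Theorem 1.* Since $b_0\le\Psi(\bar V)$, the first sufficient $h$ has $b_h\le2cJ^2\Psi(\bar V)$. Apply (6) and (1).

*Theorem 2.* Here $\bar V_h=b_h^\lambda$. For $b\ge1$, inequality (1) gives
$$\Psi(b^\lambda)\le2\min\{b^{\lambda/2}\sqrt{1+P_T},\ \sqrt b+W_T\}.$$
So $h$ is sufficient once $b_h\ge V_T^{1/\lambda}+(4cJ^2)^2\min\{(1+P_T)^{1/(2-\lambda)},1+W_T\}$. Apply (6).

*Theorem 3.* Use (5) with constant comparators for the individual regrets. For the gap, use it with best responses, noting that $P^u,P^v\le2T$ and $\Psi(\bar V)\le1+2\sqrt{T\bar V}$.

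The derivation of (5) also applies to every initial part of the play. It gives a number $Z=\hat O(\sqrt{T(1+\bar V)})$, known in advance, that the individual regret never exceeds in the setting of Theorem 1. The safeguard switches to Hedge when the player's regret exceeds $Z$. Her total regret is then at most $Z+2+O(\sqrt{T\log(m+n)})$. ∎

### A.2 Proof of Theorem 4

We use $W_T\le2\sum_t\|A_t\|_\infty$. Unused final rounds have $A_t=0$, for which every pair is an equilibrium.

**Part (a).** This is the standard random-sign argument for dynamic regret (compare Besbes et al., 2015). Let $k=1+\lfloor P/2\rfloor$ and $\beta=\min\{1,\sqrt{V/(4k)},W/(2k)\}$. For $t\le k$, let the first row of $A_t$ be constantly $\sigma_t\beta$ and all other rows constantly $-\sigma_t\beta$, with independent uniform signs $\sigma_t$.

Then $P_T\le2(k-1)$, $V_T\le4k\beta^2$ and $W_T\le2k\beta$. Each of these rounds has value $-\beta$ and expected payoff $0$. The expected regret is thus $k\beta=\min\{k,\sqrt{kV}/2,W/2\}$, where $k\ge(1+P)/2\ge\sqrt{V(1+P)}/8$.

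For the additive constant, use one random sign and $\beta=1$ in all rounds. The first round contributes $1$ in expectation, and no round contributes a negative amount.

**Part (b).** We construct feedback that is consistent with many different equilibria. Let $D=\lceil\log_2T\rceil+3$, so $m=n=2D$, and let $\phi(x)=(x_i-x_{D+i})_{i\le D}$. Use $k=1+\lfloor P/4\rfloor$ phases of $s=\lfloor V/(8k)\rfloor\ge2$ rounds each.

Given $x_t,y_t$, choose $w_t\perp\phi(x_t)-\phi(y_t)$ of norm $1/(14D)$. Choose its sign so that it has nonnegative inner product with the sum of the earlier $w$'s of the phase. Give the feedback
$$(A_ty_t)_i=\langle\phi(e_i)-\phi(x_t),w_t\rangle,\qquad(A_t^\top x_t)_j=\langle\phi(e_j)-\phi(y_t),w_t\rangle.\tag{7}$$
This determines all plays in the phases, and each phase has $\|\sum_tw_t\|\ge\sqrt s/(14D)$.

Call $c\in\{\pm1/D\}^D$ *good* if it is at distance at least $1/D$ from all these $\phi(x_t)$ and $\phi(y_t)$. Distinct such points are at least $2/D$ apart, so at most $2T$ are not good. For a good $c$, put $a=\phi(x_t)-c$, $b=\phi(y_t)-c$ and $\psi=\langle a,w_t\rangle=\langle b,w_t\rangle$. Define
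$$S=\frac{w_tb^\top}{\|b\|^2}+\frac{aw_t^\top}{\|a\|^2}-\frac{\psi\,ab^\top}{\|a\|^2\|b\|^2},\qquad(A_t)_{ij}=(\phi(e_i)-c)^\top S(\phi(e_j)-c)-\psi .$$
Since $Sb=S^\top a=w_t$, this matrix produces (7). Since $\|S\|\le3D\|w_t\|$, its entries have magnitude at most $(12D+2)\|w_t\|\le1$. As $\|c\|_1=1$, there are strategies with $\phi(x)=\phi(y)=c$, and they form an equilibrium of value $-\psi$. The actual payoff is $0$, so the round contributes $\psi=\langle w_t,\phi(x_t)-c\rangle$.

Any choice of one good $c$ per phase gives $P_T\le4(k-1)\le P$, $V_T\le4ks\le V$ and $W_T\le2ks\le W$.

In each phase, pair the points $c$ by flipping the coordinate in which $\sum_tw_t$ is largest in magnitude. There are $2^{D-1}>2T$ pairs, so some pair has two good points. Their contributions to the phase differ by at least $\sqrt s/(7D^{5/2})$. Choosing always the larger contribution, or always the smaller, gives
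$$\mathrm{DynNE}_T\ge\frac{k\sqrt s}{14D^{5/2}}\ge\frac{\sqrt{V(1+P)}}{112D^{5/2}}.\qquad∎$$

## B Key Lemmas

A *run* is a set of consecutive complete blocks. In this section, sums over $t$ range over the run under discussion.

**Lemma 7 (One epoch).** *On a run within a player's epoch $h$, for every $k$ and $u$:*

*(a) $q_k|\sum_t(\ell_t-\tilde\ell_{t,k})|\le3Cb_h$;*

*(b) $\sum_t(\tilde\ell_{t,k}-\langle g_t,u_t\rangle)\le2Lq_k(1+P^u)/\eta_h$;*

*(c) $\sum_t(\ell_t-\langle g_t,u_t\rangle)\le7C\big(b_h+\sqrt{\bar V_h(1+P^u)}\big)$.*

*Proof.* (a) One block changes the left side of (2) by at most $L\le Cb_h$. So that quantity is at most $Cb_h$ before the run and at most $2Cb_h$ after it.

(b) Strong convexity gives
$$\tilde\ell_{t,k}-\langle g_t,u_t\rangle\le\frac{q_k}{2\eta_h}\big(\|u_t-\hat x_k\|^2-\|u_t-p_{t,k}\|^2\big).$$
The bracket is $2$-Lipschitz in $u_t$ for the $\ell_1$-norm. Replacing each $u_t$ by the first comparator $\bar u$ of its block therefore changes the sum of the brackets by at most $2LP^u$. By Jensen's inequality, a block then contributes at most $L(\|\bar u-\hat x_k\|^2-\|\bar u-\hat x_k^+\|^2)$, where $\hat x_k^+$ is the next center. These terms telescope to at most $L(2+2P^u)$.

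(c) Let $\omega=\sqrt{\bar V_h(1+P^u)}$. Parts (a) and (b) give the bound $3Cb_h/q_k+2Lq_k\omega^2/b_h$. Take the largest weight $q_k\le b_h/\omega$, which exists because $b_h/\omega\ge1/\sqrt{2T}\ge q_J$. Then $1/q_k\le2+2\omega/b_h$, and the claim follows from $C\ge2L$. ∎

For a run, let $\mathcal A$ be the sum of $\alpha_t^2$, and $\mathcal D$ the sum of $\|z_t-\hat z\|^2$, over its rounds and both players.

**Lemma 8 (Residuals).** *Let $L=\lceil c_0\kappa_0^2L_0\rceil$ for a large absolute constant $c_0$. There is $L\le\kappa_1=\hat O(1)$ such that, on any run where both step sizes are constant and at most $\eta$,*
$$\mathcal A\le\mathcal D/2+\kappa_1(b_0+\eta V_T).$$

*Proof.* For block $i$, let $\delta_i=\sqrt{d\eta}\sum_{t\in\text{block }i}\|A_{t+1}-A_t\|_\infty$, with $A_{T+1}=A_T$. This satisfies (4), also in the first round of the next block of the run. By Cauchy–Schwarz, $E:=\sum_i(\delta_i^2+N^{-2})\le dL\eta V_T+1$. Let $\Gamma_i$ be the initial value of $\Gamma$ in block $i$. Lemmas 6 and 13 give
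$$\mathcal A=O\Big(\kappa_0^2L_0\sum_i\Gamma_i^2+\kappa_0^2LE\Big).$$

In the first block, (3) gives $\Gamma_i^2\le8+4/\eta_0\le12b_0$. Let $s_i$ be the distance moved by $(\hat\xi,\hat\zeta)$ after block $i$. Lemmas 6 and 13 give
$$\Gamma_{i+1}\le\kappa_0(\delta_i+1/N)+2\delta_i+s_i.$$
A new center is an average of points $p(g)$, each within $\alpha_t+\|z_t-\hat z\|$ of the old center. Hence $\sum_is_i^2\le2(\mathcal A+\mathcal D)/L$. Altogether,
$$\mathcal A\le O(\kappa_0^2L_0/L)(\mathcal A+\mathcal D)+O(\kappa_0^2L)(b_0+E).$$
Choose $c_0$ to make the first coefficient at most $1/3$, and rearrange. ∎

**Lemma 9 (Last epoch).** *Let $C=cJ\kappa_1$ for a suitable absolute constant $c\ge2$. If $\bar V_h\ge V_T$ and $b_h\ge cJ^2\Psi(\bar V_h)$, neither player leaves epoch $h$.*

*Proof.* Let $(u,v)$ attain $\Psi=\Psi(\bar V_h)$. Suppose the $x$-player leaves epoch $h$, and the opponent has not done so earlier. Her epoch splits into at most $J$ runs on which both step sizes are constant and at most $\eta_h$. Fix one such run.

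For either player, let $R$ be her regret on the run against her sequence, written here as $u$. Put
$$I=\sum_t\Big(\ell_t-\sum_kq_k\tilde\ell_{t,k}\Big),\qquad D_k=q_k\sum_t(\tilde\ell_{t,k}-\langle g_t,u_t\rangle),$$
so that $R=I+\sum_kD_k$. Let $i\le h$ be her epoch.

- If $\eta_i\bar V_h\ge\Psi$, then $(1+P^u)/\eta_i\le\Psi$. Lemma 7(b) gives $D_k\le Cq_k\Psi$. The $x$-player is in this case.
- Otherwise $b_i<\Psi$. Lemma 7(a) and (c) give $|I|\le3JC\Psi$ and $R\le14C\Psi$.

In both cases $R\le I+17JC\Psi$. Also $x_t^\top A_tv_t-u_t^\top A_ty_t\ge-\mathrm{gap}_t(u_t,v_t)$. With (3), this yields
$$-\Psi\le R^x+R^y\le(\mathcal A-\mathcal D)/2+34JC\Psi .$$
Lemma 8 gives $\mathcal A\le\mathcal D/2+2\kappa_1b_h$. Hence $\mathcal A+\mathcal D=O(Y)$, where $Y=JC\Psi+\kappa_1b_h$.

By (3), both players have $|I|=O(Y)$, so both regrets are at most $O(Y)$. Their sum is at least $-\Psi$, so $|R^x|=O(Y)$. For the $x$-player we now have $|\sum_kD_k|=O(Y)$ and $D_k\le Cq_k\Psi$, so each $|D_k|=O(Y)$. Therefore
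$$q_k\Big|\sum_t(\ell_t-\tilde\ell_{t,k})\Big|=|q_kR^x-D_k|\le c'Y$$
for an absolute constant $c'\ge1$ that does not depend on $C$. Take $c=2c'$. Summing over the runs bounds the left side of (2) by $c'J^2C\Psi+c'J\kappa_1b_h\le Cb_h$, a contradiction. ∎

## C Analysis of the Solver

"True" loss vectors and residuals are those computed with $B$. We may assume $\delta\le2N^2$, since (4) always holds with this value.

Let $\bar Bw$ be the true change in the opponent's loss vector caused by a move $w$, namely $-B^\top w$ or $Bw$. For moves of different players, $|\langle\bar Bw,w'\rangle|=|\langle\bar Bw',w\rangle|$. We use three facts throughout.

- The pulse caused by $w$ is within $2\delta$ of $\bar Bw$.
- The forecast made when $w_l$ is shown is within $3M\delta$ of the true loss vector under $w_{l+1}$.
- The threat is at most $M\|\pi\|$, by Lemma 13.

Let $\mathcal L(\xi,\zeta)=\xi^\top B\zeta+\frac12\|\xi-\hat\xi\|^2-\frac12\|\zeta-\hat\zeta\|^2$, with saddle value $\mathcal L^*$. Then
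$$\Gamma(\xi,\zeta)^2=U_x(\xi)+U_y(\zeta),\tag{8}$$
where $U_x=2(\max_\zeta\mathcal L-\mathcal L^*)$ and $U_y=2(\mathcal L^*-\min_\xi\mathcal L)$. Both functions are convex, are $6N^2$-Lipschitz, and have minimum $0$.

**Lemma 10 (Stopping a parent).** *Let a level-$j$ ramp be born live from step $l$ of a level-$i$ parent, and suppose*
$$\gamma_j\ge16M\delta,\qquad\theta_i+2\delta<\frac{\gamma_j^2}{4\gamma_i},\qquad M^2(\theta_i+4\delta)<\gamma_{j+1}.\tag{9}$$
*Then every step $w'$ that it shows has $\|\bar Bw'\|\le\max\{\gamma_j/M,\,M(\theta_i+2\delta)\}$. None of its children is born live, and the parent is dead when it ends.*

*Proof.* The pulse $\pi$ that created the ramp has $\|\pi\|\ge\gamma_j/M>2\delta$, so the parent was live then. The pulse in line 1 of Procedure 2 has norm at least $\gamma_j/M-4\delta>\gamma_j/(2M)$ while the parent is live. It has norm at most $2\delta<\gamma_j/(2M)$ afterwards. So line 1 kills the ramp exactly when the parent is dead.

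Step $0$ has effect at most $NM^{-K}\gamma_j\le\gamma_j/M$. A later nonzero step is shown only if the parent survived the previous one, whose effect was therefore at most $\theta_i+2\delta$. This proves the first claim.

It follows that all threats caused by the ramp are at most $\max\{\frac98\gamma_j,M^2(\theta_i+4\delta)\}<\gamma_{j+1}$. So its children are born dead. Their pulses have norm at most $2\delta\le\theta_j$ and cannot kill it.

Thus, unless the parent dies earlier, the ramp shows its full move $w'$. Let $w_{l+1}$ be the parent's next step. By Lemma 14, $|\langle M\pi,w'\rangle|=\gamma_j^2/2$, so
$$\gamma_i\|\bar Bw'\|\ge|\langle\bar Bw_{l+1},w'\rangle|\ge\gamma_j^2/2-2M\delta\gamma_j\ge\gamma_j^2/4 .$$
By (9), the resulting pulse exceeds $\theta_i$, and the parent dies. ∎

**Lemma 11 (Safety).** *Suppose the bases of a stage have $\Gamma=\Gamma_0$, and let $\Delta=48M^2(r+\delta)$. Every pair played in the stage has $\Gamma\le\Gamma_0+\Delta$, and the new bases have $\Gamma\le\Gamma_0+2\Delta$.*

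*Proof.* Let $j$ be the least level with $j\ge2$ and $\gamma_j\ge16M\delta$. It exists because $\gamma_K\ge32MN^2$, and it satisfies $\gamma_j\le16M^2(r+\delta)$. For $i<j$ we have $\gamma_i\le\gamma_j/M$ and $\theta_i\le\gamma_j/(4M)$, so (9) holds.

We claim that no ramp of level above $j$ shows a nonzero step. Otherwise, consider the first one to do so. It was created by a threat greater than $2M\delta$, so its parent had shown a nonzero step. Hence the parent's level is at most $j$, and Lemma 10 excludes level $j$. If the parent's level is below $j$, the same threat created a live sibling of level $j$, which ran earlier and left the parent dead. Our ramp then dies in line 1 before showing anything, a contradiction.

Now consider a nonzero step, necessarily of level at most $j$. By the definition of size and Lemma 13, the owner's true residual exceeds its base value by at most $\gamma_j+2\delta$. For the opponent there are two cases.

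- For step $0$, or any step of level $j$, the effect is at most $\gamma_j$. Her true residual rises by at most that much.
- For step $l+1$ of a lower level, the threat at step $l$ was below $\gamma_j$, since otherwise Lemma 10 would have stopped the ramp. Her true residual rises by at most $\gamma_j+4M\delta$.

Each residual thus rises by at most $2\gamma_j$, and $\Gamma$ rises by at most $3\gamma_j\le\Delta$.

Each candidate was played against the other base. By (8), the new bases have $\Gamma^2\le2(\Gamma_0+\Delta)^2-\Gamma_0^2\le(\Gamma_0+2\Delta)^2$. ∎

Let $\mu=2000M/\epsilon^2$.

**Lemma 12 (Progress).** *If $r\ge\mu\delta$ and the bases have $\Gamma_0\le r$, then the new bases have $\Gamma\le r/2$.*

*Proof.* By (8) and symmetry, it suffices to show that the $x$-player's candidate has $U_x\le r^2/8$. Write $\xi_0,\zeta_0$ for the bases.

Since $2\delta<\theta_0$, a live root survives if none of its children is born live. Also, (9) holds for $(i,j)=(0,1)$, so a live level-$1$ child stops the root. Finally, $a(g_0)\le2r$. So a test inequality implies $\epsilon r^2\le G(4r+G)$, and hence $G\ge\gamma_1$.

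*Case 1: she is not alert.* If the opponent's root in (a) was born dead, both true residuals are at most $r/8+\delta$. Otherwise, every threat caused by that root was below $r/8$, so it survived. At its endpoint, her true residual is at most $r/8+3M\delta$ and the opponent's is at most $\delta$. Either way, (8) gives $U_x(\xi_0)\le r^2/8$.

*Case 2: she is alert.* Let $F(\xi)=(\Gamma(\xi,\zeta_0)^2-\Gamma_0^2)/r^2$. This function is convex, $6N^4$-Lipschitz, at least $-1$, and zero at $\xi_0$. We show that each answer is within $3\epsilon$ of $\min\{F(\xi),2\}$.

If $\alpha(\xi;g_0)>2r$, then $F(\xi)\ge(2-\delta/r)^2-1\ge2$, as required. Otherwise Lemma 13 gives $\|\xi-\xi_0\|\le4r$, so the roots are born live. Let $\beta$ and $\beta_0$ be the opponent's true residuals against $\xi$ and $\xi_0$.

- Suppose $\beta\ge3r$. Then $F(\xi)\ge2$. The root with $\tau=4r^2$ dies at the last test, if not earlier, so the answer is $2$.
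- Suppose $\beta<3r$. By convexity, all threats caused by the root are at most $4r<\gamma_2$. So a root dies exactly when its test inequality holds. The tested quantity is within $24M\delta r\le\epsilon r^2$ of $\beta^2-\beta_0^2$. If the test $4r^2$ holds, then $F(\xi)\ge3-\epsilon\ge2$. If it fails, then $\beta^2-\beta_0^2\in[-r^2,(4+\epsilon)r^2]$, and $\epsilon r^2(n_+-n_-)$ is within $2\epsilon r^2$ of this number. The leader's own term $\alpha(\xi;g_0)^2-a(g_0)^2$ has error at most $2\delta\|\xi-\xi_0\|\le\epsilon r^2$.

Lemma 15 now returns $\xi$ with $F(\xi)\le\min F+1/8$, that is, $U_x(\xi)\le r^2/8$. Since $\Gamma(\xi,\zeta_0)^2\le9r^2/8$, the root in (c) is born live and causes only threats below $\gamma_2$. It survives, and $\xi$ is the candidate. ∎

**Proof of Lemma 6.** The length of a level-$i$ ramp satisfies $\mathrm{len}_i\le(K+1)(2+\sum_{j>i}\mathrm{len}_j)$. So a root lasts at most $2(K+2)^{K+1}$ rounds. Both this number and $M$ are $\exp(O(\sqrt{\ln N\ln\ln N}))=\hat O(1)$. There are $S=O(\log N)$ stages, each with $\mathrm{poly}(d,\log N)$ roots. Hence $L_0=\hat O(1)$.

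While $r\ge\mu(\Gamma_{\rm in}+\delta)$, no ramp is born live. Indeed, as long as nothing nonzero is shown, all recorded and forecast residuals are below $r/8$, and all threats are at most $2M\delta<\gamma_1$. Summing Lemma 11 over the remaining stages bounds every played pair by
$$\Gamma\le\Gamma_{\rm in}+96M^2\big(2\mu(\Gamma_{\rm in}+\delta)+S\delta\big).$$

Every feasible pair has $\Gamma^2\le16N^3$, so the first stage starts with $\Gamma\le r$. Lemma 12 preserves this property through all stages with $r\ge\mu\delta$. If these are all the stages, the output has $\Gamma\le1/N$. Otherwise, the first remaining stage starts with $\Gamma\le\mu\delta$, and Lemma 11 bounds the output by $\mu\delta+96M^2(2\mu+S)\delta$. Take $\kappa_0=O(M^2(\mu+S))$. ∎

## D Technical Lemmas

**Lemma 13.** *The residual satisfies $\alpha(z;g)\ge\|z-p(g)\|$. Its square is convex in $z$ and convex in $g$. The residual is $1$-Lipschitz in $g$ and in the center.*

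*Proof.* The first claim is strong convexity of $\varphi_g$. The second follows from $\alpha^2=2\max_{z'}(\varphi_g(z)-\varphi_g(z'))$. For the third, write $\alpha=\alpha(z;g)$ and $p=p(g)$. Then
$$\alpha(z;g+f)^2\le\alpha^2+\max_{z'}\{2\langle f,z-z'\rangle-\|z'-p\|^2\}\le\alpha^2+2\langle f,z-p\rangle+\|f\|^2\le(\alpha+\|f\|)^2.$$
Moving the center by $f$ has the same effect as moving $g$ by $-f$. ∎

**Lemma 14.** *If $0<\gamma\le|a(\tilde g)-a(g_0)|$, the player can compute a move $w$ of size $\gamma$ with $|\langle\tilde g-g_0,w\rangle|=\gamma^2/2$.*

*Proof.* Name the two vectors $g^+$ and $g^-$ so that $a(g^+)>a(g^-)$. Let $f=p(g^+)-z_0$ and $s=\langle g^--g^+,f\rangle$. Using $p(g^+)$ as a competitor in the maximum defining $a(g^-)^2$ gives
$$2s\ge a(g^+)^2-a(g^-)^2\ge\gamma\,a(g^+).$$
Put $w=\gamma^2f/(2s)$. The coefficient is at most $\gamma/a(g^+)\le1$, and $\|f\|\le a(g^+)$. So $z_0+w$ is feasible, $\|w\|\le\gamma$, and the inner product is as claimed.

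By convexity, $\varphi_{g^+}(z_0+w)\le\varphi_{g^+}(z_0)$. Hence $\varphi_{g_0}(z_0+w)\le\varphi_{g_0}(z_0)+\gamma^2/2$, which gives $\alpha(z_0+w;g_0)^2\le a(g_0)^2+\gamma^2$. ∎

**Lemma 15 (Minimization from approximate values).** *Let $d,\Lambda\ge2$ and $\epsilon=10^{-6}d^{-6}$. Let $\mathcal K\subset\mathbb R^d$ be a known compact convex set containing $0$, of diameter at most $\Lambda$. Let $F:\mathcal K\to[-1,\infty)$ be convex and $\Lambda$-Lipschitz, with $F(0)=0$ and minimum $F^*$. A deterministic routine finds a point with $F\le F^*+1/8$ from $\mathrm{poly}(d,\log\Lambda)$ values of $\min\{F,2\}$, each accurate to $3\epsilon$.*

*Proof.* **Removing the constraint.** Let $\Pi$ be the projection onto $\mathcal K$, and $\mathrm{pen}(x)=(\Lambda/\epsilon)\|x-\Pi x\|$. Define
$$\bar F(x)=\min_{x'\in\mathcal K}\{F(x')+\Lambda\|x-x'\|\}+\mathrm{pen}(x).$$
This convex function extends $F$, is Lipschitz with constant $\Lambda'=2\Lambda/\epsilon$, and satisfies $\bar F(x)\ge F(\Pi x)$. If $\mathrm{pen}(x)\ge3$, both $\bar F(x)$ and $F(\Pi x)+\mathrm{pen}(x)$ are at least $2$. Otherwise they differ by at most $3\epsilon$. So one query gives $\min\{\bar F(x),2\}$ within $\omega=6\epsilon$.

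**Removing the truncation.** For $s>0$, let $H(x,s)=s\bar F(x/s)-s+1$. This function is jointly convex and $\Lambda'$-Lipschitz in $x$. It decreases in $s$ with slope at most $-1$, and $H(x,\frac12)\ge0$. Its zero $s=\rho(x)$ is therefore convex, $\Lambda'$-Lipschitz and at least $\frac12$. We have $\bar F(x/\rho(x))=1-1/\rho(x)$. The minimum of $\rho$ is $\rho^*=1/(1-F^*)$, attained at $\rho^*x^*$ for a minimizer $x^*$ of $F$.

Try $s=\frac12(1+\omega)^i$ for $i=0,1,\dots$ until the answer at $x/s$ is at most $1-1/s$. Call this value $\hat\rho(x)$. Success implies $H(x,s)\le\omega s$, and so $\rho(x)\le(1+\omega)s$. Failure similarly implies $\rho(x)>(1-\omega)s$. Hence
$$|\ln(\hat\rho(x)/\rho(x))|\le3\omega,\qquad\bar F(x/\hat\rho(x))\le1-1/\hat\rho(x)+\omega .$$
It suffices to evaluate some point with $\rho\le1.02\rho^*$. Indeed, the point $x$ with the least estimate then satisfies $F(\Pi(x/\hat\rho(x)))\le F^*+1/8$.

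**Finding a cut.** Let $\mathcal B$ be the ball of radius $1/(200\Lambda')$ around $\rho^*x^*$, on which $\rho\le1.01\rho^*$. We maintain an ellipsoid containing $\mathcal B$, starting with the ball of radius $2\Lambda$. Use coordinates in which the current ellipsoid is the unit ball, and let $\sigma=1/(4d^2)$.

For $\|p\|\le\sigma$, let $\nu=p/\|p\|$, or any unit vector if $p=0$. Let $f_1,\dots,f_{d-1}$ be an orthonormal basis of $\nu^\perp$. The *neighbors* of $p$ are the points $p-\sigma^2(\sigma\nu\pm f_i)$. Their squared norm is $(\|p\|-\sigma^3)^2+\sigma^4\le\sigma^2$. Starting at $p=0$, move to a neighbor whenever its estimate exceeds the stored estimate at $p$ by a factor $e^\omega$. When this stops, all neighbors have $\rho\le(1+8\omega)\rho(p)$.

Take $z$ in the unit ball with $\langle z,\nu\rangle\ge1/(2d)$. Write $z-p=a\nu+\sum_ib_if_i$. Then $1/(4d)\le a\le1$ and $\sum_i|b_i|\le\sqrt d\le a/\sigma$. So, with $t=\sigma^3/a$, the point $p-t(z-p)$ lies in the convex hull of the neighbors. Convexity gives
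$$\rho(z)\ge(1-8\omega/t)\rho(p)\ge0.996\,\rho(p).$$
Thus either $\rho(p)\le1.02\rho^*$, or $\mathcal B$ lies in the half-space $\langle z,\nu\rangle\le1/(2d)$.

**Counting queries.** We use the shallow-cut formula (Grötschel et al., 1988, Chapter 3). The part of the unit ball in this half-space lies in the ellipsoid with center $-\nu/(2d+2)$, semi-axis $(d+\frac12)/(d+1)$ along $\nu$, and other semi-axes $\sqrt{(d^2-\frac14)/(d^2-1)}$. Its relative volume is at most $e^{-1/(8d+8)}$, and it lies in the ball of radius $2$.

Comparing volumes with $\mathcal B$ shows that a point with $\rho\le1.02\rho^*$ is evaluated within $O(d^2\log\Lambda')$ cuts. Each cut at most triples the largest distance of the ellipsoid from the origin. Hence $\ln\rho\le\mathrm{poly}(d,\log\Lambda)$ at every evaluated point, and each scan and each local search has polynomial length. ∎
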